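# Estimating the speed of a stochastic wave equation from log log T snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the first $N$ Fourier modes of the undamped stochastic wave equation are watched continuously on $[0,T]$, its speed can be estimated at the rate $TN^{3/2}$. We ask how many times, and when, one must look in order to keep this rate. We find, up to constants and for all $N$, $T$ and $M$, the smallest error attainable from $M$ observation times. It follows that $\log_2(1+\log T/\log 2N)+O(1)$ times are necessary and sufficient, whereas a uniform grid needs at least order $(T^2/N)^{1/3}$. For fixed $M$ and $T$ a power of $N$, we also find the optimal asymptotic variance, which is a step function of the exponent.

## 1. Introduction and main results

Let $u$ solve
$$
\frac{\partial^2u}{\partial t^2}=\lambda\frac{\partial^2u}{\partial x^2}+\sigma\dot W(t),\qquad 0<t<T,\quad 0<x<\pi, \tag{1.1}
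$$
with $W$ a cylindrical Brownian motion on $L_2((0,\pi))$. Our standing assumptions are
$$
c:=\sqrt\lambda\in I=[a,b],\qquad 0<a<b,\qquad \sigma>0,\qquad T\ge1, \tag{1.2}
$$
$$
u|_{t=0}=\partial_tu|_{t=0}=0,\qquad u|_{x=0}=u|_{x=\pi}=0. \tag{1.3}
$$
Write $u_k,v_k$ for the sine coefficients of $u$ and $\partial_tu$. The *snapshot* at time $t$ is $(u_k(t),v_k(t))_{k\le N}$. A *design* is a deterministic choice of snapshot times $0<t_1<\dots<t_M\le T$. We study how well the speed can be estimated under the best design.

Liu and Lototsky [9] analysed the maximum likelihood estimator (MLE) from continuous observation as $N\to\infty$, and Lin and Lototsky [8] treated one oscillator as $T\to\infty$. Delgado-Vences and Pavon-Español [2] let both $N$ and $T$ grow, and also discretized the MLE on a uniform grid. Point observations on regular grids were studied by Markussen [11], by Assaad, Gamain and Tudor [1], and by Tiepner, Trabs and Ziebell [15]. Ziebell [18] used local measurements in continuous time. To our knowledge, the choice of observation times has not been studied for this problem.

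Fix $\delta\in(0,1/2)$. Let $\rho_{\max}(N,T,M)$ be the infimum of those $\rho$ for which some design with $M$ times and some estimator $\hat c$ satisfy
$$
\sup_{c\in I}\mathbb P_c(|\hat c-c|>\rho)\le\delta .
$$
Define $\rho_{\rm av}(N,T,M)$ in the same way, with the supremum replaced by the uniform average over $I$.

**Theorem 1.1.** *Assume (1.2) and (1.3). For all $N\ge1$, $T\ge1$ and $M\ge2$,*
$$
\rho_{\max}\asymp\frac{\max\{N^{3/2},\,(N^{5/2}T)^{2^{1-M}}\}}{N^3T},\qquad
\rho_{\rm av}\asymp\frac{\max\{N^{3/2},\,(N^{8/3}T^{2/3})^{2^{1-M}}\}}{N^3T}.
$$
*The implied constants depend only on $a,b,\delta$.*

**Corollary 1.2.** *Fix a sufficiently large constant $D$. The least $M$ with $\rho_{\max}\le D/(TN^{3/2})$ is*
$$
\log_2\Big(1+\frac{\log T}{\log 2N}\Big)+O(1).
$$
*The same holds for $\rho_{\rm av}$.*

The second theorem gives the sharp constant. Let $T$ depend on $N$, and let $N\to\infty$. We say that a sequence of designs and estimators *has asymptotic variance $V$* if, whenever the true parameters satisfy $\lambda_N\to\lambda$ in $[a^2,b^2]$,
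$$
TN^{3/2}(\hat\lambda_N-\lambda_N)\longrightarrow\mathcal N(0,V(\lambda))\quad\text{in distribution}.
$$

**Theorem 1.3.** *Assume (1.2) and (1.3). Fix $M\ge2$, and let $T=N^{\alpha+o(1)}$ with $0\le\alpha<3\cdot2^{M-2}-\frac52$. Put*
$$
K=\max\{k\in\{2,\dots,M\}:\ 3k\,2^{M-k}>2\alpha+5\}.
$$

(i) *There are designs with $M$ times and estimators with asymptotic variance*
$$
V(\lambda)=12\lambda\,\frac K{K-1}.
$$

(ii) *Suppose that $K=M$ or $3(K+1)2^{M-K-1}\ne2\alpha+5$. Then every asymptotic variance attainable with $M$ times is at least $12\lambda K/(K-1)$, at every $\lambda$.*

Our estimators do not use $\sigma$, and our lower bounds hold when $\sigma$ is known. For comparison, here is the result for continuous observation.

**Theorem 1.4** ([2, Theorem 1.1]). *The MLE based on the paths of the first $N$ modes satisfies $TN^{3/2}(\hat\lambda_{N,T}-\lambda)\to\mathcal N(0,12\lambda)$ in distribution as $N,T\to\infty$.*

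The normal approximation for the discretized MLE in [2] is for fixed $T$, and its error bound contains the term $T^3N^3/M$. By Theorem 1.3, a bounded number of snapshots comes arbitrarily close to the variance $12\lambda$, even when $T$ grows like a power of $N$.

The reason is the absence of damping. At a time of order $T$ each mode has amplitude of order $\sqrt T$, while the noise added over a gap $\Delta$ has size $\sqrt\Delta$. Two snapshots therefore determine $c$ modulo $2\pi/\Delta$ with error $(N^3T\Delta)^{-1/2}$. If $c$ is already known to within $e$, we may take $\Delta\approx1/e$. One more snapshot then replaces $N^3Te$ by its square root. The lower bounds show that no other arrangement of gaps does better.

Several ideas come from elsewhere. Aliasing in sampled linear diffusions is classical [13]. Resolving it with successively longer lags is the idea of phase estimation [6, 5, 14], where the lags grow geometrically. The square-root recursion also governs batched bandits [12]. Section 5 uses the synthetic wavelengths of interferometry and Le Cam's one-step correction. Lemma 4.2 builds on Dirichlet's box principle. Diophantine conditions on observation times also appear in the recovery of deterministic waves of known speed [17].

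Section 2 describes the sampled modes. Sections 3 and 4 prove the upper and lower bounds of Theorem 1.1. Section 5 proves Theorem 1.3, and Section 6 gives examples. Technical proofs and standard facts about relative entropy are in the appendices.

## 2. Framework

By scaling we take $\sigma=1$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean and operator norms, and
$$
\|x\|=\operatorname{dist}(x,2\pi\mathbb Z),\qquad A=N^3T,\qquad m=M-1 .
$$
Put $t_0=0$ and $\Delta_j=t_j-t_{j-1}$. We call $\Delta_2,\dots,\Delta_M$ the *inner gaps*.

By [9, Theorem 2.1], there are independent standard Brownian motions $w_k$ such that
$$
z_k(t):=v_k(t)+ick\,u_k(t)=\int_0^te^{ick(t-s)}\,dw_k(s). \tag{2.1}
$$
Hence the processes $X_k=(ku_k,v_k)^\top$ are independent, and
$$
X_k(s+\Delta)=R_c(k\Delta)X_k(s)+\xi_k,\qquad \xi_k\sim\mathcal N\big(0,\Delta\,G_c(k\Delta)\big), \tag{2.2}
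$$
with $\xi_k$ independent of the past. Here, with $\theta=c\tau$,
$$
R_c(\tau)=\begin{pmatrix}\cos\theta&c^{-1}\sin\theta\\-c\sin\theta&\cos\theta\end{pmatrix},\qquad
G_c(\tau)=\int_0^1g_c(\tau y)g_c(\tau y)^\top dy,
$$
and $g_c$ is the second column of $R_c$. If $H_c=\operatorname{diag}(c,1)$, then $H_cR_c(\tau)H_c^{-1}$ is a rotation and
$$
H_cG_c(\tau)H_c=\frac12\,\mathrm{Id}+\frac{\sin\theta}{2\theta}\begin{pmatrix}-\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}. \tag{2.3}
$$
Thus $G_c(\tau)\le C\,\mathrm{Id}$, and $G_c(\tau)\ge\kappa\,\mathrm{Id}$ when $\tau$ is bounded away from zero. The covariance of $X_k(t)$ is $tG_c(kt)$.

The next two lemmas are proved in Appendix A.

**Lemma 2.1.** *Let $c,c+h\in I$, $\tau>0$ and $B=R_c(\tau)-R_{c+h}(\tau)$.*

(a) *$|B|\asymp\|h\tau\|+|h\sin c\tau|$. In particular, $|B|\le C|h|\tau$.*

(b) *If $|h|\tau\le1$, then $\det B\ge\kappa h^2\tau^2\min(1,\tau^2)$.*

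(c) *$|G_{c+h}(\tau)^{-1/2}B|\le C|h|\tau$, and $\mathrm{KL}\big(\mathcal N(0,G_c(\tau)),\mathcal N(0,G_{c+h}(\tau))\big)\le Ch^2$.*

**Lemma 2.2.** *For $N\ge1$, $\phi\in\mathbb R$ and $w\ge0$,*
$$
\prod_{k=1}^N\big(1+w\|k\phi\|^2\big)\ge\big(1+\kappa w\min(1,N\|\phi\|)^2\big)^{\kappa N}.
$$

We treat the two parts of Theorem 1.1 together. Set
$$
Q=\begin{cases}AN^{-1/2}&\text{for }\rho_{\max},\\ A(NT)^{-1/3}&\text{for }\rho_{\rm av},\end{cases}
\qquad Y=\max\{N^{3/2},Q^{2^{-m}}\}. \tag{2.4}
$$
The theorem says that the optimal error has order $Y/A$.

## 3. Estimators from few snapshots

### 3.1. One pair of snapshots

Fix $\vartheta>0$; constants in this subsection may depend on it. Consider snapshots at $s$ and $s+\Delta$, where $\vartheta T\le s\le T$ and $\vartheta\le\Delta\le T$. Put
$$
\nu=\frac T\Delta\ge1,\qquad r=(A\Delta)^{-1/2},\qquad
S(c')=\frac1\Delta\sum_{k=1}^N\big|X_k(s+\Delta)-R_{c'}(k\Delta)X_k(s)\big|^2 .
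$$

**Lemma 3.1.** *For $c,c+h\in I$, let $p(h)=\mathbb P_c\big(S(c+h)\le S(c)+1\big)$. Then:*

(a) *$1-p(h)\le C(h/r)^2$.*

(b) *If $0<|h|\Delta\le1$, then $p(h)\le C(r/h)^2$.*

(c) *$p(h)\le C\exp\big(-\kappa\min\{N,\nu N^3\|h\Delta\|^2\}\big)$.*

(d) *There is a constant $N_0$ such that, for $N\ge N_0$,*
$$
p(h)\le C\big(1+\nu N^3\|h\Delta\|^2\big)^{-1}\big(\nu Nh^2\sin^2c\Delta\big)^{-1}.
$$

*Proof.* Let $B_k=R_c(k\Delta)-R_{c+h}(k\Delta)$ and $\Lambda=\Delta^{-1}\sum_k|B_kX_k(s)|^2$. By (2.2), given the snapshot at $s$, the difference $S(c+h)-S(c)$ is Gaussian with mean $\Lambda$ and variance at most $C\Lambda$. Lemma 2.1(a) gives $\mathbb E\Lambda\le C(h/r)^2$. The inequalities of Markov and Chebyshev now give (a).

A conditional Chernoff bound gives $p(h)\le C\,\mathbb Ee^{-\kappa\Lambda}$. The covariance of $X_k(s)$ is at least $\kappa T\,\mathrm{Id}$, so
$$
p(h)\le C/\Pi,\qquad \Pi=\prod_{k=1}^N\pi_k,\qquad \pi_k=\det(\mathrm{Id}+\kappa\nu B_k^\top B_k)^{1/2}.
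$$
Writing $\pi_k$ in terms of singular values, we see that
$$
\pi_k\ge1+\kappa\nu|\det B_k|,\qquad \pi_k\ge(1+\kappa\nu|B_k|^2)^{1/2}. \tag{3.1}
$$
Put $\phi=h\Delta$, so that $(h/r)^2=\nu N^3\phi^2$.

For (b), suppose first that $N|\phi|\le1$. The first bound in (3.1) and Lemma 2.1(b) give
$$
\Pi\ge\prod_k(1+\kappa\nu k^2\phi^2)\ge\kappa\nu N^3\phi^2.
$$
If $1/N<|\phi|\le1$, they still give $\pi_1\ge\kappa\nu\phi^2$. The second bound, Lemma 2.1(a) and Lemma 2.2 give
$$
\prod_{k\ge2}\pi_k\ge\prod_{k\ge2}(1+\kappa\|k\phi\|^2)^{1/2}\ge\kappa e^{\kappa N}\ge\kappa N^3.
$$
This proves (b).

For general $h$, the second bound in (3.1) and Lemma 2.1(a) yield
$$
\pi_k\ge(1+\kappa\nu\|k\phi\|^2)^{1/4}(1+\kappa\nu h^2\|2kc\Delta\|^2)^{1/4}.
$$
By Lemma 2.2,
$$
\Pi\ge\big(1+\kappa\nu\min(1,N\|\phi\|)^2\big)^{\kappa N}\big(1+\kappa\nu h^2\sin^2c\Delta\big)^{\kappa N}.
$$
The first factor gives (c). Now take $N$ so large that the exponents exceed $2$. By Bernoulli's inequality, the second factor is at least $\kappa\nu Nh^2\sin^2c\Delta$, and the first is at least $1+\kappa\nu N^3\|\phi\|^2$ when $N\|\phi\|\le1$. When $N\|\phi\|>1$, the first factor is at least $(1+\kappa\nu)(1+\kappa)^{\kappa N-1}\ge\kappa\nu N^3$. This proves (d). ∎

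For $0<\varepsilon\le1/3$, define the grid $\mathcal G_\varepsilon=I\cap(a+\varepsilon r\mathbb Z)$. It contains a point $c_*$ within $\varepsilon r$ of $c$. By Lemma 3.1(a),
$$
\mathbb P_c\big(S(c_*)>S(c)+1\big)\le C\varepsilon^2. \tag{3.2}
$$

**Lemma 3.2.** *Let $\tilde c$ be any $I$-valued statistic. Let $\hat c$ minimize $S$ over the points of $\mathcal G_\varepsilon$ within $2/(3\Delta)$ of $\tilde c$. Then*
$$
\mathbb P_c\Big(|\tilde c-c|\le\frac1{3\Delta},\ |\hat c-c|>\frac r{\varepsilon^2}\Big)\le C\varepsilon .
$$

*Proof.* We have $r\Delta\le1$. So if $|\tilde c-c|\le1/(3\Delta)$, the search set contains $c_*$ and lies within $1/\Delta$ of $c$. Outside the event in (3.2), it follows that $S(\hat c)\le S(c)+1$. A union bound over the deterministic grid and Lemma 3.1(b) bound the probability by
$$
C\varepsilon^2+C\sum_{n\ge0}(\varepsilon^{-2}+n\varepsilon)^{-2}\le C\varepsilon .\qquad∎
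$$

The recursion needs a starting value. The following lemma, proved in Appendix A, provides two. The second one applies when the gap is not close to resonance.

**Lemma 3.3.** (a) *The snapshot at $s$ yields an $I$-valued estimator with $\mathbb E_c(\check c-c)^2\le C/N$ for all $c\in I$.*

(b) *For each $\varepsilon\in(0,1/3]$, the snapshots at $s$ and $s+\Delta$ yield an $I$-valued estimator with*
$$
\mathbb P_c\Big(|\check c-c|>\frac1{3\Delta}\Big)\le C\varepsilon+C\varepsilon^{-8}\frac{\Delta^3}{NT}\qquad\text{whenever }|\sin c\Delta|\ge\varepsilon .
$$

### 3.2. Proof of the upper bounds in Theorem 1.1

We may enlarge $I$ so that $b-a\ge2$. In the average case this only changes $\delta$ by a constant factor. For a large constant $\Gamma$, define the decreasing sequence
$$
e_j=\Gamma\,16^{m-j}\,\frac{Y^{2^{m-j}}}A,\qquad 0\le j\le m .
$$
We construct estimators $\hat c_j$ with error at most $e_j$. This suffices, since $e_m=\Gamma Y/A$.

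If $e_j\ge b-a$, take $\hat c_j=a$. If this covers $j=m$, we are done. Otherwise let $j_0$ be the first index with $e_{j_0}<b-a$. Take one snapshot at $T/2$, followed by snapshots at the successive gaps
$$
D_j=\frac1{3\min(e_{j-1},\,b-a)},\qquad \max(j_0,1)\le j\le m .
$$
Since $Y^2\ge N^3$, these gaps sum to at most $1/6+T/(45\Gamma)\le T/2$. So the design fits in $[0,T]$ and uses at most $M$ times. Section 3.1 applies with $\vartheta=1/(3(b-a))$.

Put $\varepsilon_j=(48/\Gamma)^{1/4}2^{j-m}$. Then
$$
(AD_j)^{-1/2}\le(3e_{j-1}/A)^{1/2}=\varepsilon_j^2e_j .
$$
Obtain $\hat c_j$ from $\hat c_{j-1}$ by Lemma 3.2, with $\Delta=D_j$ and $\varepsilon=\varepsilon_j$. If $|\hat c_{j-1}-c|\le e_{j-1}$, then $|\hat c_{j-1}-c|\le1/(3D_j)$. Therefore
$$
\mathbb P_c(|\hat c_m-c|>e_m)\le\mathbb P_c(|\hat c_0-c|>e_0)+C\Gamma^{-1/4}.
$$

It remains to define $\hat c_0$ when $j_0=0$. Note that $e_0\ge\Gamma Q/A$.

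For $\rho_{\max}$, we have $e_0\ge\Gamma N^{-1/2}$, and Lemma 3.3(a) gives failure probability at most $C\Gamma^{-2}$.

For $\rho_{\rm av}$, apply Lemma 3.3(b) to the gap $D_1=1/(3e_0)$, which satisfies $D_1^3\le NT/\Gamma^3$. Since $D_1\ge\vartheta$, the set of $c\in I$ with $|\sin cD_1|<\varepsilon$ has measure at most $C\varepsilon$. So the average failure probability is at most $C\varepsilon+C\varepsilon^{-8}\Gamma^{-3}$.

Choosing $\varepsilon$ small and then $\Gamma$ large makes the total at most $\delta$. ∎

## 4. Lower bounds over all designs

### 4.1. Technical lemmas

Fix a design, and let $P_c$ be the law of its snapshots. By (2.2) and Appendix B, $\mathrm{KL}(P_c,P_{c+h})=\sum_{j\le M}\sum_{k\le N}\mathcal K_{jk}$, where
$$
\mathcal K_{jk}=\mathrm{KL}\big(\mathcal N(0,G_c),\mathcal N(0,G_{c+h})\big)+\frac1{2\Delta_j}\mathbb E_c\big|G_{c+h}^{-1/2}(R_c-R_{c+h})X_k(t_{j-1})\big|^2 \tag{4.1}
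$$
and all matrices are evaluated at $k\Delta_j$. Define
$$
\Psi(h)=NMh^2+A\sum_{j=2}^M\frac{\|h\Delta_j\|^2}{\Delta_j}.
$$

**Lemma 4.1.** *Let $0<h\le\min\{1,(b-a)/2\}$.*

(a) *For every $c\in[a,b-h]$, we have $\mathrm{KL}(P_c,P_{c+h})\le C\big(\Psi(h)+MNTh^3\big)$.*

(b) *For some $c\in[a,b-h]$, we have $\mathrm{KL}(P_c,P_{c+h})\le C\Psi(h)$.*

*Proof.* By Lemma 2.1(c), the first terms in (4.1) sum to at most $CNMh^2$. The second term vanishes for $j=1$. If $h\Delta_j\le\pi$, Lemma 2.1(c) bounds it by
$$
CTk^2h^2\Delta_j=CTk^2\|h\Delta_j\|^2/\Delta_j.
$$
If $h\Delta_j>\pi$, then $k\Delta_j\ge1$, and Lemma 2.1(a) bounds it by
$$
\frac{CT}{\Delta_j}\big(k^2\|h\Delta_j\|^2+h^2\sin^2(ck\Delta_j)\big).
$$
In this case $1/\Delta_j<h$, which gives (a).

For (b), choose $c=nh\in[a,b-h]$ with $n$ an integer. Then
$$
h|\sin(ck\Delta_j)|\le hnk\|h\Delta_j\|\le bk\|h\Delta_j\|.\qquad∎
$$

It remains to find a large $h$ for which $\Psi(h)$ is small. We make the phases of the long gaps nearly vanish by the box principle, while keeping $h$ too small for the short gaps to detect. The dividing index is chosen so that the constants do not depend on the number of gaps.

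**Lemma 4.2.** *Let $1\ge d_1\ge\dots\ge d_m>0$ and $0<\eta\le1$. Put*
$$
\Theta=\frac{128}{\eta^2},\qquad q_j=\Big\lceil\frac{2\pi\,2^j}{\eta\sqrt{d_j}}\Big\rceil .
$$
*Suppose that $y>0$, $0\le l\le m$, $Z\ge16$ and $\Theta\,4^lyq_1\cdots q_l\le Z$. Then there is $x$ such that*
$$
y\le x\le\eta^24^{-m}Z^{2^{m-l}},\qquad \sum_{j=1}^m\frac{\|xd_j\|^2}{d_j}\le\eta^2 .
$$

*Proof.* Write $\eta_j=2^{-j}\eta$, $y_j=yq_1\cdots q_j$ and $Z_j=Z^{2^{j-l}}$. Let $p$ be the largest index in $[l,m]$ with $\Theta4^py_p\le Z_p$. We claim that
$$
y_p\sqrt{d_j}\le\eta_j\qquad\text{for all }j>p. \tag{4.2}
$$
Suppose this fails at $j=p+n$. For $p<i\le j$ we then have
$$
q_i\le\frac8{\eta_j\sqrt{d_j}}\le\frac{8y_p}{\eta_j^2}=\frac{\Theta4^jy_p}{16}\le4^{n-2}Z_p .
$$
Since $Z_p\ge16$ and $1+n+\binom n2\le2^n$,
$$
\Theta4^jy_j\le4^nZ_p\,(4^{n-2}Z_p)^n=16^{\binom n2}Z_p^{n+1}\le Z_p^{2^n}=Z_j .
$$
This contradicts the choice of $p$, and (4.2) follows.

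Divide the torus $(\mathbb R/2\pi\mathbb Z)^p$ into $q_1\cdots q_p$ boxes with sides $2\pi/q_j$. Two of the points
$$
(iyd_1,\dots,iyd_p),\qquad i=0,1,\dots,q_1\cdots q_p,
$$
lie in the same box. Their difference gives $x\in[y,y_p]$ with $\|xd_j\|\le\eta_j\sqrt{d_j}$ for $j\le p$. If $p=0$, take $x=y$. By (4.2), the same inequality holds for $j>p$. So the sum in the statement is at most $\sum_j\eta_j^2\le\eta^2$.

Finally, $4^{-j}Z_j$ increases with $j$, so $x\le y_p\le4^{-m}Z_m/\Theta$. ∎

We apply this lemma to the inner gaps divided by $A$, arranged in decreasing order. For $h=x/A$, its conclusion gives
$$
\Psi(h)\le NMh^2+\eta^2. \tag{4.3}
$$

### 4.2. Proof of the lower bounds in Theorem 1.1

Let $\eta$ be a small constant. We find $h$ with
$$
\frac{Y}{\Theta A}\le h\le\eta,\qquad \mathrm{KL}(P_c,P_{c+h})\le C\eta^2. \tag{4.4}
$$
The second inequality will hold for some $c\in[a,b-h]$ in the worst case, and for every such $c$ in the average case.

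If $Y\le16N^{3/2}$, take $h=\eta/(TN^{3/2})$ and use (B.3).

Otherwise $Y\ge16$ and $Y^{2^m}=Q$. Lemma 4.2 with $l=0$, $Z=Y$ and $y=Y/\Theta$ gives $h$ satisfying (4.3) and
$$
\frac Y{\Theta A}\le h\le\eta^24^{-m}\frac QA .
$$
We have $Q/A\le N^{-1/2}$. In the average case this holds because $Q\ge Y^2>N^3$ forces $T>\sqrt N$. Hence $\Psi(h)\le2\eta^2$, and Lemma 4.1(b) gives (4.4) in the worst case. In the average case we also have $MNTh^3\le\eta^2$, so Lemma 4.1(a) applies.

Now let $\rho<h/2$, and put $f(c)=\mathbb P_c(|\hat c-c|>\rho)$ for an arbitrary estimator. By (4.4) and (B.2),
$$
f(c)+f(c+h)\ge1-C\eta.
$$
For small $\eta$ this gives $\sup f>\delta$. In the average case, integration over $c$ gives
$$
2\int_If\ge(b-a-\eta)(1-C\eta)>2\delta(b-a).
$$
The design was arbitrary, so Theorem 1.1 is proved. ∎

*Proof of Corollary 1.2.* By Theorem 1.1, there are constants $C_1,C_2\ge2$ such that the required accuracy follows from $Q^{2^{-m}}\le C_1N^{3/2}$ and implies $Q^{2^{-m}}\le C_2N^{3/2}$. Take logarithms twice and use
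$$
1+\frac{\log Q}{\log(C_iN^{3/2})}\asymp1+\frac{\log T}{\log2N}.\qquad∎
$$

Uniform grids need far more snapshots.

**Proposition 4.3.** *There are $C,\kappa>0$, depending only on $a,b,\delta$, with the following property. If $t_j=jT/M$ and $T^2\ge CNM^3$, then every estimator satisfies*
$$
\sup_{c\in I}\mathbb P_c\big(|\hat c-c|>\kappa(NM)^{-1/2}\big)>\delta .
$$

*Proof.* Let $h$ be the largest multiple of $2\pi M/T$ not exceeding $\eta(NM)^{-1/2}$. For large $C$ we have $h\ge\frac\eta2(NM)^{-1/2}$. Also $\Psi(h)=NMh^2\le\eta^2$. Apply Lemma 4.1(b) and (B.2). ∎

## 5. Asymptotic normality and the optimal variance

In this section $M$ is fixed and $N\to\infty$. Put $\ell=\log N$, $\omega=\alpha+\frac52$ and $n=M-K$. The definition of $K$ gives
$$
2^{-n}\omega<\tfrac32K,\qquad\text{and}\qquad 2^{1-n}\omega\ge\tfrac32(K+1)\ \text{ if }n\ge1 . \tag{5.1}
$$

### 5.1. Proof of Theorem 1.3(i)

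All estimates below are uniform in $c\in I$.

*The design.* Let $e_0=2\ell N^{-1/2}$, and for $1\le j\le n$ let
$$
D_j=1/e_{j-1},\qquad e_j=2\ell(AD_j)^{-1/2}.
$$
Then $Ae_j=N^{2^{-j}\omega+o(1)}$. In particular $D_j\to\infty$, and $D_j/T=N^3/(Ae_{j-1})\to0$ by (5.1).

Again by (5.1), we can choose $\beta\in(0,3/2)$ with $2^{-n}\omega-3<\beta(K-2)$. Put $L_i=N^{-i\beta}T/K$ for $0\le i\le K-2$. Then
$$
e_nL_{K-2}\to0. \tag{5.2}
$$
The inner gaps are the $n$ *short* gaps $D_1,\dots,D_n$, followed by the $K-1$ *long* gaps
$$
L_0,\quad L_0+L_1,\quad\dots,\quad L_0+L_{K-2}.
$$
The last snapshot is at $T$. Hence $t_1\sim T/K$, and Section 3.1 applies with $\vartheta=1/(2K)$ for large $N$.

*A preliminary estimator.* Let $\check c$ come from Lemma 3.3(a). For each inner gap $\Delta_j$, let $\hat c_j$ minimize the corresponding $S$ over the whole grid $\mathcal G_{1/N}$. This grid has polynomially many points, and $\nu N^3=A/\Delta_j$. By (3.2), Lemma 3.1(c) and Lemma 3.3(a), with probability tending to one the point $c'=c$ satisfies
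$$
|\check c-c'|\le\ell N^{-1/2},\qquad \|(\hat c_j-c')\Delta_j\|\le\ell(\Delta_j/A)^{1/2}\quad(2\le j\le M). \tag{5.3}
$$
Let $\tilde c$ be the least $c'\in I$ satisfying (5.3), or $a$ if there is none. Put $h=\tilde c-c$.

On the event above, $|h|\le e_0$. If $|h|\le e_{j-1}$, then $|h|D_j\le1$, so $\|hD_j\|=|h|D_j$ and (5.3) gives $|h|\le e_j$. Thus $|h|\le e_n$.

Subtracting the constraints for the long gaps gives $\|hL_i\|\le4\ell N^{-3/2}$ for all $i$. By (5.2), $|h|L_{K-2}\le\pi$ for large $N$. Whenever $|h|L_i\le\pi$, we get $|h|L_i\le4\ell N^{-3/2}$, and hence, if $i\ge1$,
$$
|h|L_{i-1}\le4\ell N^{\beta-3/2}\le\pi.
$$
Descending to $i=0$, we obtain
$$
h=O_P\big(\ell/(TN^{3/2})\big). \tag{5.4}
$$

*The one-step correction.* Let $\tilde z_k=v_k+i\tilde cku_k$. In the following sums, $k\le N$ and $j$ runs over the long gaps. Define
$$
\tilde\Xi=\sum_{j,k}k\operatorname{Im}\Big(e^{-i\tilde ck\Delta_j}\tilde z_k(t_j)\overline{\tilde z_k(t_{j-1})}\Big),\qquad
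\tilde J=\sum_{j,k}k^2\Delta_j|\tilde z_k(t_{j-1})|^2,
$$
$$
\hat c=\tilde c+\tilde\Xi/\tilde J,\qquad \hat\lambda=\hat c^{\,2}.
$$
Let $\Xi,J$ be the same sums with $c$ in place of $\tilde c$. By (2.1),
$$
e^{-ick\Delta_j}z_k(t_j)\overline{z_k(t_{j-1})}=|z_k(t_{j-1})|^2+\zeta_{jk},\qquad
\zeta_{jk}=\int_{t_{j-1}}^{t_j}e^{-icks}dw_k\int_0^{t_{j-1}}e^{icks}dw_k .
$$
The $\zeta_{jk}$ are martingale differences in $j$ and are independent in $k$. They satisfy
$$
\mathbb E|\zeta_{jk}|^2=t_{j-1}\Delta_j,\qquad |\mathbb E\zeta_{jk}^2|\le Ck^{-2},\qquad \mathbb E|\zeta_{jk}|^4\le CT^4 .
$$
In particular $\operatorname{Var}(\operatorname{Im}\zeta_{jk})=t_{j-1}\Delta_j/2+O(k^{-2})$. Moreover,
$$
T^{-2}\sum_jt_{j-1}\Delta_j\to\Sigma:=\frac{K-1}{2K}.
$$
Lyapunov's theorem and Chebyshev's inequality give, along any sequence of true parameters,
$$
\frac{\Xi}{TN^{3/2}}\xrightarrow{d}\mathcal N(0,\Sigma/6),\qquad \frac J{T^2N^3}\xrightarrow{P}\frac\Sigma3 . \tag{5.5}
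$$

We have $|\tilde z_k-z_k|\le C|h||z_k|$, so $\tilde J=J(1+O(|h|))$. Expanding $e^{-ihk\Delta_j}$ to first order gives
$$
\tilde\Xi=\Xi-hJ-h\sum_{j,k}k^2\Delta_j\operatorname{Re}\zeta_{jk}+|h|\,O_P(N^2T)+h^2O_P(N^4T^3).
$$
The sum here is $O_P(N^{5/2}T^2)$. By (5.4), the last three terms are $O_P(\ell^2NT)=o_P(TN^{3/2})$. Therefore
$$
TN^{3/2}(\hat c-c)=TN^{3/2}\,\Xi/J+o_P(1).
$$
By (5.5), the limit is centred normal with variance $3/(2\Sigma)=3K/(K-1)$. The delta method multiplies this by $4\lambda$. ∎

### 5.2. Proof of Theorem 1.3(ii)

Take designs and estimators with asymptotic variance $V$. Along a subsequence, $\Delta_j/T\to\gamma_j$ for $1\le j\le M$, and $\sum_j\gamma_j\le1$.

*At most $K$ of the $\gamma_j$ are positive.* Suppose not. Then $K<M$, and at least $K$ inner gaps have order $T$. Apply Lemma 4.2 with $l=K$, $\eta=1/\ell$ and $y=\ell N^{3/2}$. Since $q_j=N^{3/2+o(1)}$ for $j\le K$, we may take $Z=N^{3(K+1)/2+o(1)}$.

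By hypothesis, the second inequality in (5.1) is strict. Since $m-l=n-1$, we get $x\le N^{\omega-\kappa}$ for large $N$. So $h=x/A$ satisfies
$$
TN^{3/2}h\to\infty,\qquad Nh^2\to0.
$$
By (4.3) and Lemma 4.1(b), there are $c_N$ with $\mathrm{KL}(P_{c_N},P_{c_N+h})\to0$. Pass to a subsequence along which $c_N$ converges. Under both laws the estimation error is $O_P(1/(TN^{3/2}))=o_P(h)$. This contradicts (B.2).

*The local information.* Fix $c\in I$, and let $h=\pm1/(TN^{3/2})$, with the sign chosen so that $c+h\in I$. If $\gamma_j=0$, Lemma 2.1(c) gives
$$
\sum_k\mathcal K_{jk}\le C(N+A\Delta_j)h^2\to0.
$$
Suppose $\gamma_j>0$. Up to an error $O(|h|)$, the matrix $H_c(R_c-R_{c+h})H_c^{-1}$ is $2\sin(hk\Delta_j/2)$ times a rotation. By (2.3), $H_cG_{c+h}H_c=\frac12\mathrm{Id}+O(1/k)$. Also $\mathbb E_c|H_cX_k(t)|^2=t$ and $(hk\Delta_j)^2\le1/N$. Hence (4.1) becomes
$$
\mathcal K_{jk}=h^2k^2t_{j-1}\Delta_j\big(1+O(1/k)\big)+O(h^2).
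$$
Summing, and applying the Cauchy–Schwarz inequality to the at most $K$ positive $\gamma_j$, we get
$$
\lim\mathrm{KL}(P_c,P_{c+h})=\frac13\sum_{i<j}\gamma_i\gamma_j
=\frac16\Big[\Big(\sum_j\gamma_j\Big)^2-\sum_j\gamma_j^2\Big]\le\frac{K-1}{6K}.
$$
Under these two laws, $TN^{3/2}(\hat\lambda_N-c^2)$ converges to $\mathcal N(0,V(\lambda))$ and $\mathcal N(\pm2c,V(\lambda))$ respectively. Data processing and lower semicontinuity give
$$
\frac{2\lambda}{V(\lambda)}\le\frac{K-1}{6K},
$$
which is the assertion. ∎

## 6. Examples

For a single oscillator ($N=1$), Theorem 1.1 reads
$$
\rho_{\max}\asymp T^{-1+2^{1-M}},\qquad \rho_{\rm av}\asymp T^{-1+2^{2-M}/3}.
$$
Two snapshots give the error $T^{-1/2}$ in the worst case and $T^{-2/3}$ on average. The error $1/T$ takes $\log_2\log T+O(1)$ snapshots.

For general $N$, two snapshots attain the rate $TN^{3/2}$ uniformly in $c$ exactly when $T=O(N^{1/2})$. For three snapshots the condition is $T=O(N^{7/2})$, and for four it is $T=O(N^{19/2})$.

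The table lists the ranges of $\alpha$ on which Theorem 1.3 gives each optimal variance.

| | $V=15\lambda$ | $V=16\lambda$ | $V=18\lambda$ | $V=24\lambda$ |
|---|---|---|---|---|
| $M=2$ | | | | $[0,\frac12)$ |
| $M=3$ | | | $[0,2)$ | $(2,\frac72)$ |
| $M=4$ | | $[0,\frac72)$ | $(\frac72,\frac{13}2)$ | $(\frac{13}2,\frac{19}2)$ |
| $M=5$ | $[0,5)$ | $(5,\frac{19}2)$ | $(\frac{19}2,\frac{31}2)$ | $(\frac{31}2,\frac{43}2)$ |

For instance, when $T=N^{20}$, five snapshots give twice the variance of continuous observation. By Proposition 4.3, a uniform grid needs at least order $N^{13}$ snapshots to reach the same rate.

We have not determined the optimal variance at the jump points of the table. Nor have we considered times chosen adaptively from earlier snapshots.

## Appendix A. Proofs of technical lemmas

*Proof of Lemma 2.1.* Put $c'=c+h$, $\theta=c\tau$ and $\theta'=c'\tau$.

(a) The upper bound follows entry by entry. For the lower bound, note that
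$$
B_{11}=\cos\theta-\cos\theta',\qquad cc'B_{12}-B_{21}=(c+c')(\sin\theta-\sin\theta').
$$
Hence $\|h\tau\|\le\frac\pi2|e^{i\theta}-e^{i\theta'}|\le C|B|$. Moreover, $h\sin\theta=B_{21}+c'(\sin\theta-\sin\theta')$, so $|h\sin\theta|\le C|B|$.

(b) With $\operatorname{sinc}x=(\sin x)/x$, direct computation gives
$$
\det B=4\sin^2\frac{h\tau}2-\frac{h^2}{cc'}\sin\theta\sin\theta'
=h^2\tau^2\Big(\operatorname{sinc}^2\frac{h\tau}2-\operatorname{sinc}\theta\,\operatorname{sinc}\theta'\Big).
$$
Let $\mu=\min\{1,\max(\theta,\theta')\}$. Then $|h|\tau\le\mu$, so $\operatorname{sinc}^2(h\tau/2)\ge1-\mu^2/12$. Also $|\operatorname{sinc}x|\le1-\min(1,x^2)/7$ for all $x$. So the bracket is at least $\mu^2(1/7-1/12)$.

(c) On a compact set of positive definite matrices, (B.1) gives
$$
\mathrm{KL}\big(\mathcal N(0,G),\mathcal N(0,G')\big)\le C|G-G'|^2.
$$
For $\tau\ge1$, formula (2.3) shows that $G_c$, $G_c^{-1}$ and $\partial_cG_c$ are bounded. Both claims then follow, using (a).

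For $\tau\le1$, let $E=\operatorname{diag}(1/\tau,1)$. The matrix $EG_c(\tau)E$ is the Gram matrix in $L_2(0,1)$ of the functions $y\operatorname{sinc}(c\tau y)$ and $\cos(c\tau y)$. It is therefore smooth and positive definite on the compact set $I\times[0,1]$. The first row of $\partial_cR_c(\tau)$ is $O(\tau^2)$ and the second is $O(\tau)$, so $|EB|\le C|h|\tau$. Both claims follow after the change of variables $E$. ∎

*Proof of Lemma 2.2.* We may assume that $0\le\phi\le\pi$. It suffices to find at least $\kappa N$ indices $k\le N$ with $\|k\phi\|\ge\kappa\min(1,N\phi)$. This is clear for $N=1$. If $N\ge2$ and $N\phi\le2\pi$, take the integers in $[N/4,N/2]$. If $N\phi>2\pi$, then
$$
\sum_{k\le N}\cos k\phi\le\frac1{\sin(\phi/2)}\le\frac\pi\phi<\frac N2,
$$
so at least $N/8$ indices have $\cos k\phi\le3/4$. ∎

*Proof of Lemma 3.3.* (a) Put
$$
U_1=\frac2{Ns}\sum_{k\le N}k^2u_k(s)^2,\qquad U_2=\frac2{Ns}\sum_{k\le N}v_k(s)^2,
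$$
and let $\check c$ be the projection of $\sqrt{U_2/U_1}$ onto $I$. By (2.3), the means of $U_1,U_2$ differ from $c^{-2},1$ by at most $CN^{-1}\sum_{k\le N}k^{-1}$. Their variances are at most $C/N$. Finally,
$$
|\check c-c|\le C\big(|U_1-c^{-2}|+|U_2-1|\big),
$$
by smoothness near $(c^{-2},1)$ and by boundedness of $I$ elsewhere.

(b) Suppose first that $N\ge N_0$. Let $\check c$ minimize $S$ over $\mathcal G_\varepsilon$. By (3.2), it suffices to sum $p(h)$ over the grid points $c+h$ with $|h|>1/(3\Delta)$. Group these into the blocks $|h\Delta-2\pi n|\le\pi$, $n\in\mathbb Z$. In the $n$th block,
$$
h^{-2}\le\frac{C\Delta^2}{1+n^2},\qquad \nu N^3\|h\Delta\|^2=\frac{(h-2\pi n/\Delta)^2}{r^2}.
$$
The grid has mesh $\varepsilon r$, so $(1+\nu N^3\|h\Delta\|^2)^{-1}$ sums to at most $C/\varepsilon$ over each block. By Lemma 3.1(d), the total is at most
$$
C\varepsilon^{-3}\frac{\Delta^2}{\nu N}=C\varepsilon^{-3}\frac{\Delta^3}{NT}.
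$$

Now suppose that $N<N_0$, and put $t=s+\Delta$. Let $\check c^{\,2}$ be the projection onto $[a^2,b^2]$ of
$$
\frac{v_1(s)^2-v_1(t)^2}{u_1(t)^2-u_1(s)^2}
=c^2-\frac{|z_1(t)|^2-|z_1(s)|^2}{(u_1(t)-u_1(s))(u_1(t)+u_1(s))}.
$$
By (2.2), each factor in the last denominator is centred Gaussian with variance at least $\kappa T\sin^2c\Delta\ge\kappa T\varepsilon^2$. Outside an event of probability $C\varepsilon$, the denominator therefore has modulus at least $\varepsilon^4T$. By (2.1), the last numerator has second moment at most $CT\Delta$. Markov's inequality bounds the failure probability by $C\varepsilon+C\varepsilon^{-8}\Delta^3/T$. This suffices because $N$ is bounded. ∎

## Appendix B. Elements of relative entropy

We write $\mathrm{KL}(P,P')=\int\log(dP/dP')\,dP$ if $P\ll P'$, and $+\infty$ otherwise. We use three standard properties [3, 4].

- *Chain rule.* The relative entropy of two joint laws is the sum of the expected relative entropies of their successive conditional laws.
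- *Data processing.* Relative entropy does not increase under a measurable map.
- *Lower semicontinuity.* Relative entropy is jointly lower semicontinuous under weak convergence.

For nondegenerate Gaussian laws on $\mathbb R^d$,
$$
2\,\mathrm{KL}\big(\mathcal N(\mu,G),\mathcal N(\mu',G')\big)=\operatorname{tr}(G'^{-1}G)-d-\log\det(G'^{-1}G)+|G'^{-1/2}(\mu-\mu')|^2. \tag{B.1}
$$

Le Cam's two-point argument and Pinsker's inequality [16, Chapter 2] give, for every estimator and every $\rho<|h|/2$,
$$
\mathbb P_c(|\hat c-c|>\rho)+\mathbb P_{c+h}(|\hat c-c-h|>\rho)\ge1-\sqrt{\mathrm{KL}(P_c,P_{c+h})/2}. \tag{B.2}
$$

Finally, $dv_k=-c^2k^2u_k\,dt+dw_k$. Girsanov's formula for the full paths [10, Chapter 7] and data processing give, for every design,
$$
\mathrm{KL}(P_c,P_{c+h})\le\frac{((c+h)^2-c^2)^2}2\sum_{k=1}^Nk^4\int_0^T\mathbb E_cu_k(t)^2\,dt\le CN^3T^2h^2. \tag{B.3}
$$
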